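# On the Sparsity of Precision Matrices of Gaussian Random Field Models: Markov Approximations with Linearly Many Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for large spatial data sets replace a Gaussian Random Field (GRF), observed at $n$ locations, by a Gaussian vector with a sparse precision matrix. We prove that this is always possible for Matérn fields. For every dimension, smoothness, anisotropy, nugget and set of locations, the precision matrix is within a factor $1\pm\varepsilon$, in the positive semidefinite order, of a matrix with $\mathcal O_\varepsilon(n)$ nonzero entries. No latent variables are added. Under infill sampling with a nugget, the least number of entries is of order $n/\varepsilon^2$, up to a factor $\log^2 n$. We also show that long edges are unavoidable for fractional smoothness, and that the noise-free squared exponential model may admit no sparsification at all.

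***Keywords—*** Gaussian Markov Random Fields, Covariance Selection, Spectral Sparsification, Screening Effect, Infill Asymptotics.

## 1 Introduction

A Gaussian Markov Random Field (GMRF) is a Gaussian vector whose precision matrix is sparse. The Sparse Precision matrix Selection method of Davanloo Tajbakhsh, Aybat and Del Castillo [1] rests on the premise that little is lost when a GRF is replaced by a GMRF on the same locations. They support this with Jaffard's theorem [2], whose constants depend on the design, and with experiments in which the number of significant entries grows like $n$. They leave open both the counting of these entries and the effect of increasing the density of the locations.

Behind both questions is a more basic one: *how many edges does a GMRF need in order to reproduce a GRF at $n$ given locations?* We show that for Matérn fields the answer is linear in $n$, with no assumption on the design. The construction has two stages. In the *first stage*, a convex problem writes the precision matrix as a signed sum of squares of sparse contrasts. In the *second stage*, all but linearly many of these squares are discarded. The main work is to bound the cancellation in the first stage.

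### Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, $\mathcal I=\{1,\dots,n\}$, $\nu>0$ and $s=\nu+d/2$. The covariance matrix is
$$C_{ij}=\theta_v\,r_\nu\big(|\theta_\rho(x_i-x_j)|\big)+\theta_0\delta_{ij},$$
where $r_\nu$ is the Matérn correlation function, $\theta_v>0$, $\theta_0\ge0$, and the invertible matrix $\theta_\rho$ carries range and anisotropy. Let $P=C^{-1}$. A symmetric $\tilde P$ is an *$\varepsilon$-approximation* if
$$(1-\varepsilon)P\preceq\tilde P\preceq(1+\varepsilon)P. \tag{1}$$
Its *edges* are the pairs $i<j$ with $\tilde P_{ij}\ne0$.

After a linear change of variables and a scaling, $C_{ij}=K(x_i-x_j)+\tau\delta_{ij}$ with $\hat K(\zeta)=(1+|\zeta|^2)^{-s}$ and $\tau\ge0$. The proofs use this normalization. If $y_i=u(x_i)+\sqrt\tau\,\eta_i$, then $y^\top Py=\sup_\lambda(\lambda^\top y)^2/\lambda^\top C\lambda$ and the Cauchy–Schwarz inequality give
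$$y^\top Py\le(2\pi)^{-d}\int|\hat u|^2/\hat K\,d\zeta+|\eta|^2 . \tag{2}$$
The same holds for any positive spectral density in place of $\hat K$.

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, and $\|W\|_{\rm abs}$ for the spectral norm of the entrywise absolute value $|W|$. This norm is submultiplicative and lies between the spectral and Frobenius norms. Unless stated otherwise, constants in $\lesssim$ depend only on $d$ and $\nu$.

The closest earlier work falls into four classes.

**1)** *Markov approximations on lattices and meshes.* Rue and Tjelmeland [3] fit GMRFs to GRFs numerically. Lindgren, Rue and Lindström [4] treat integer $s$, and Bolin and Kirchner [5] treat general $s$. In the latter two, sparsity belongs to latent variables on a mesh.

**2)** *Screening and hierarchical approximations.* Schäfer, Sullivan, Katzfuss and Owhadi [6, 7] obtain inverse Cholesky factors with $\mathcal O(n\log^d(n/\varepsilon))$ entries and total Kullback–Leibler error $\varepsilon$, which is a stronger notion of error than (1). Their theory needs integer $s$, homogeneously scattered locations, conditioning on the boundary, and no nugget. The same setting is used in [8]. For integer $s$, [9] approximates $P$ on irregular designs by matrices that are blockwise of low rank, but dense.

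**3)** *Spectral sparsification.* Batson, Spielman and Srivastava [10] achieve (1) with $\mathcal O(n/\varepsilon^2)$ edges for graph Laplacians. This is carried over in [11] to precision matrices with nonpositive off-diagonal entries. Matérn precision matrices generally have off-diagonal entries of both signs.

**4)** *Whitney extension theory.* When $\tau=0$, $y^\top Py$ is a squared Sobolev trace norm. Following Fefferman's finiteness principle [12], various trace norms have been described up to constant factors by $\mathcal O(n)$ simple functionals [13, 14, 15].

Section 2 motivates the construction. Section 3 describes it and states the main result, Theorem 3.2. Section 4 proves the upper bounds, Section 5 proves lower bounds, and Section 6 concludes.

## 2 Motivation for the proposed construction

Three remarks explain the approach.

**a) The error should be relative.** Under infill sampling $P$ is badly conditioned, so an error that is small compared with $\|P\|_2$ can still destroy the large-scale behavior of the field. Under (1), the variance of every linear combination, and every conditional variance, changes by a factor between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$. Hence a predictor of some coordinates from others, computed from $\tilde P$, has true mean squared error at most $(1+\varepsilon)/(1-\varepsilon)$ times the optimum. For $\varepsilon\le1/2$, the Kullback–Leibler divergence is at most $\varepsilon^2/2$ per location.

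**b) Small entries cannot simply be deleted.** Theorem 5.2 shows that, for non-integer $s$, pairs at a macroscopic distance matter collectively. A few of them must be kept and reweighted, as in graph sparsification.

**c) A constant-factor formula is not enough.** Let $U$ be a symmetric Hadamard matrix. The matrix $I+U/(2\sqrt n)$ is within a factor 2 of the identity. Yet a comparison of Frobenius norms shows that any $\varepsilon$-approximation of it has at most $9\varepsilon^2n^2$ zero entries. To reach (1), one must rule out such cancellation between signs. The norm $\|\cdot\|_{\rm abs}$ does this. It was studied for electrical flows in [16].

## 3 The two-stage construction of a sparse precision matrix

### 3.1 STAGE-I: A signed decomposition into sparse squares

Let $\mathcal W_k$ be the closed convex cone of sums of matrices $\lambda\lambda^\top$ with $\lambda$ $k$-sparse. These are the matrices of *factor width* at most $k$ [17]. With the integer $k=k(d,\nu)$ fixed in Section 4.1, consider
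$$w^*=\min\Big\{w:\ F_\pm\in\mathcal W_{2k},\quad(1-\tfrac\varepsilon2)P\preceq F_+-F_-\preceq P,\quad F_++F_-\preceq wP\Big\}. \tag{3}$$
For fixed $d$ and $\nu$, this is a semidefinite program of size polynomial in $n$.

### 3.2 STAGE-II: Selection of the edges

**Theorem 3.1** ([10]). *Let $F=\sum_j\lambda_j\lambda_j^\top$ be a finite sum with $\lambda_j\in\mathbb R^n$, and let $0<\eta<1$. There are weights $c_j\ge0$, of which $\mathcal O(n/\eta^2)$ are nonzero, such that $(1-\eta)F\preceq\sum_jc_j\lambda_j\lambda_j^\top\preceq(1+\eta)F$.*

Apply this to $F_+$ and $F_-$ with $\eta=\varepsilon/(2w^*)$, and let $\tilde P$ be the difference of the two results.

**Theorem 3.2.** *For each $d\ge1$ and $\nu>0$ there is a constant $A$ with the following property. For all $n$, all distinct locations, all parameters $(\theta_\rho,\theta_v,\theta_0)$ and all $0<\varepsilon\le1/2$, the matrix $\tilde P$ is an $\varepsilon$-approximation of $P$ with at most*
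$$A\,n\,\min\big\{\varepsilon^{-A},\ L^2\varepsilon^{-2}\big\}$$
*edges, where $L=\log(2+n\theta_v\operatorname{Tr}P)$.*

*Proof.* STAGE-II changes $F_+-F_-$ by a matrix lying between $\pm\eta(F_++F_-)$, hence between $\pm\frac\varepsilon2P$. This gives (1). Each retained square creates at most $2k^2$ edges, so there are $\lesssim n(w^*/\varepsilon)^2$ edges. Theorems 4.3 and 4.4 give $w^*\lesssim\min\{\varepsilon^{-A_0},L\}$. ∎

**Remark 1.** The first bound does not depend on the design or on the parameters. For the second, $\operatorname{Tr}P\le n/\theta_0$. So with a fixed positive nugget, $L=\mathcal O(\log n)$ for *every* design. Without a nugget, (2) applied to a bump function gives $\theta_vP_{ii}\lesssim1+h^{-2\nu}$, where $h=\min_{i\ne j}|\theta_\rho(x_i-x_j)|$. Then $L=\mathcal O(\log n)$ whenever $h\ge n^{-\mathcal O(1)}$.

## 4 Theoretical analysis of the STAGE-I problem

We bound $w^*$ by duality. The dual problem concerns matrices that are controlled only on sparse vectors, and we first show that such control suffices.

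### 4.1 From sparse contrasts to all contrasts

Consider a finite tree with root $o$. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$. Let $v^+$ be the parent of $v$, with $o^+$ an auxiliary vertex. Each node carries a Euclidean norm $|\cdot|_v$ on a fixed $D$-dimensional space $V$. The same symbol denotes the induced norm on exterior powers, and $|\cdot|_v^*$ is the dual norm.

**Definition 4.1.** The norms are *$\kappa$-regular* if $V$ has a basis $b_1,\dots,b_D$ such that, with $\beta_r=b_1\wedge\dots\wedge b_r$,
$$\frac{|\xi|_u}{|\beta_r|_u}\le\kappa\frac{|\xi|_v}{|\beta_r|_v}\qquad\text{for all }u\preceq v,\ 1\le r\le D,\ \xi\in\textstyle\bigwedge^rV.$$

A *system* consists of such a tree, weights $\alpha_v>0$, and a set of observations. Observation $i$ has a node $v_i$, a functional $\varphi_i\in V^*$ and a tolerance $\delta_i>0$. For finitely supported $\lambda$, put
$$\Phi_v(\lambda)=\sum_{i:\,v_i\preceq v}\lambda_i\varphi_i,\qquad\operatorname{cost}(\lambda)=\sum_i\delta_i|\lambda_i|+\sum_v\alpha_v|\Phi_v(\lambda)|_v^*.$$
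Let the data $f_i$ lie in a finite-dimensional normed space $X$, and write $\lambda(f)=\sum\lambda_if_i$. On $V\otimes X$ use the norm $|z|_v=\max\{\|\varphi(z)\|:|\varphi|^*_v\le1\}$. An *$A$-fit* is a family $z_v\in V\otimes X$, with $z_{o^+}=0$, such that
$$|z_v-z_{v^+}|_v\le A\alpha_v,\qquad\|f_i-\varphi_i(z_{v_i})\|\le A\delta_i .$$
Summation by parts gives
$$\lambda(f)=\sum_i\lambda_i\big(f_i-\varphi_i(z_{v_i})\big)+\sum_v\Phi_v(\lambda)(z_v-z_{v^+}). \tag{4}$$
So an $A$-fit implies $\|\lambda(f)\|\le A\operatorname{cost}(\lambda)$ for all $\lambda$. The next theorem is a converse.

**Theorem 4.1.** *There are constants $k(D)$ and $A(D,\kappa)$ such that, in any $\kappa$-regular system, data satisfying $\|\lambda(f)\|\le\operatorname{cost}(\lambda)$ for all $k(D)$-sparse $\lambda$ have an $A(D,\kappa)$-fit.*

This is a finiteness principle in the tradition of Brudnyi, Shvartsman and Fefferman. We need it with arbitrary weights and vector data, and prove it in the Appendix. The scheme of induction, local solution and gluing comes from [12, 18].

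We now describe the field in two ways.

*Features.* Let $\Omega=\{\omega=(z,r):z\in\mathbb R^d,\ r>0\}$ carry the measure $d\omega=dz\,dr/r^{d+1}$, and set
$$g_\omega(x)=c_0\,r^\nu e^{-r^2/2}e^{-|x-z|^2/2r^2}.$$
Substitute $t=r^2$ in $\hat K(\zeta)=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t(1+|\zeta|^2)}dt$. For a suitable $c_0$, this gives $K(x-x')=\int_\Omega g_\omega(x)g_\omega(x')d\omega$. We identify a function with its vector of values at the locations. Let $\Omega'=\Omega\sqcup\mathcal I$, with counting measure on $\mathcal I$ and $g_i=\sqrt\tau\,e_i$. Then $C=\int_{\Omega'}g_\omega g_\omega^\top d\omega$. For $0\le a\in L^2(\Omega')$, define
$$N_a(\lambda)=\int_{\Omega'}a(\omega)\,|\lambda^\top g_\omega|\,d\omega .$$

*Atoms.* Let $m=\lfloor s\rfloor$, let $V$ be the polynomials of degree at most $m$, and fix $k=k(\dim V)$. Let $\chi\in C^{m+1}$ be the tensor-product cardinal B-spline supported on $[0,m+3]^d$.

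A *cell* of level $l\ge0$ is a cube $Q=x_Q+\ell_Q[0,m+3]^d$, with $\ell_Q=2^{-l}$ and $x_Q\in2^{-l}\mathbb Z^d$. The functions $\chi_Q=\chi((\cdot-x_Q)/\ell_Q)$ of each level form a partition of unity. The binomial refinement rule for B-splines reads
$$\chi_Q=\sum_{Q'}\mu(Q,Q')\chi_{Q'},\qquad\mu\ge0,\qquad\sum_Q\mu(Q,Q')=1, \tag{5}$$
where $\mu(Q,Q')>0$ only if $Q'\subset Q$ is of the next level.

The *atoms* $\psi_t$ are of two kinds:

- the functions $\ell_Q^\nu\chi_Q(x)((x-x_Q)/\ell_Q)^\gamma$ with $|\gamma|\le m$, which have position $x_Q$ and the level of $Q$;
- the *noise atoms* $\sqrt\tau e_i$, which have position $x_i$ and level $\infty$.

Let $H_{tt'}=\psi_t^\top P\psi_{t'}$.

**Lemma 4.1.** *Let $l\ge-1$, and let $u=\sum u_Q$ be a finite sum over cells of level at least $l$. Suppose $u_Q\in C^{m+1}$ is supported in $Q$ and $|\partial^\gamma u_Q|\le\beta_Q\ell_Q^{\nu-|\gamma|}$ for $|\gamma|\le m+1$. Then*
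$$\int(2^l+|\zeta|)^{2s}|\hat u|^2d\zeta\lesssim\sum\beta_Q^2 .$$
*In particular, $\|H\|_2\lesssim1$.*

*Proof.* Let $u_j$ be the part of level $j$, and put $W_j(\zeta)=2^{2js}(1+2^{-j}|\zeta|)^{2m+2}$. Cells of one level have bounded overlap, so $\int W_j|\hat u_j|^2\lesssim\sum_{\text{level }j}\beta_Q^2$. Since $0<s<m+1$, we have $\sum_{j\ge l}W_j^{-1}\lesssim(2^l+|\zeta|)^{-2s}$. Now apply Cauchy–Schwarz to $\hat u=\sum\hat u_j$. The last claim follows from (2). ∎

Let $3Q$ be the concentric dilate of $Q$. Put $\operatorname{osc}_Q(u)=\inf_{p\in V}\sup_{3Q}|u-p|$ at positive levels, and $\operatorname{osc}_Q(u)=\sup_{3Q}|u|$ at level 0.

**Lemma 4.2.** *For $0<a\in L^2(\Omega)$ there are $\alpha_Q>0$ with $\sum_Q\ell_Q^{-2\nu}\alpha_Q^2\lesssim\|a\|^2$, such that $\operatorname{osc}_Q\big(\int_\Omega h(\omega)g_\omega d\omega\big)\lesssim\alpha_Q$ whenever $|h|\le a$.*

*Proof.* With $\ell=\ell_Q$, let $\alpha_Q=\alpha_Q'+\alpha_Q''$, where
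$$\alpha'_Q=\sup_{x\in3Q}\int_{r<\ell}a\,g_\omega(x)\,d\omega,\qquad\alpha''_Q=\ell^\nu\int_{r\ge\ell}a\,(\ell/r)^{m+1-\nu}e^{-|z-x_Q|^2/8r^2}d\omega .$$
The oscillation bound follows by applying Taylor's theorem to $g_\omega$ for $r\ge\ell$. At level 0, use $e^{-r^2/2}\lesssim r^{-m-1}$ instead. With $\sigma=m+1-s>0$, Cauchy–Schwarz gives
$$\ell^{-2\nu}\alpha_Q'^2\lesssim\int_{r<\ell}a^2(r/\ell)^\nu e^{-|z-x_Q|^2/4\ell^2}d\omega,\qquad\ell^{-2\nu}\alpha_Q''^2\lesssim\int_{r\ge\ell}a^2(\ell/r)^{\sigma+d}e^{-|z-x_Q|^2/8r^2}d\omega .$$
The sum over the cells of one level is $\lesssim\int a^2\min\{(r/\ell)^\nu,(\ell/r)^\sigma\}d\omega$. The sum over levels is then geometric. ∎

**Theorem 4.2.** *Let $M$ be symmetric, with $|\lambda^\top M\lambda'|\le N_a(\lambda)N_a(\lambda')$ for all $k$-sparse $\lambda,\lambda'$. Then $\langle M,P\rangle\lesssim\|H\|_{\rm abs}\|a\|^2$. If also $M\succeq0$, then $\langle M,P\rangle\lesssim\|a\|^2$.*

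*Proof.* By approximation, assume $a>0$. Let $X$ be $\mathbb R^n$ with the norm
$$\|\xi\|_X=\inf\Big\{\sum_jN_a(\lambda_j):\ \xi=\sum_j\lambda_j,\ \text{each }\lambda_j\ k\text{-sparse}\Big\}.$$
Then $|\xi^\top M\xi'|\le\|\xi\|_X\|\xi'\|_X$ for all $\xi,\xi'$.

*The system.* Fix $J$. The nodes are the chains $v=(Q_0,\dots,Q_l)$, $l\le J$, in which $Q_j$ has level $j$ and $\mu(v):=\prod_j\mu(Q_j,Q_{j+1})>0$. They form one tree for each $Q_0$, and we keep the finitely many trees whose $Q_0$ contains a location.

Write $Q(v)=Q_l$, and take $\alpha_v=\alpha_{Q(v)}$ from Lemma 4.2. Let $|\cdot|_v$ make the monomials in $(x-x_{Q(v)})/\ell_{Q(v)}$ orthonormal. This norm is comparable to the supremum on $Q(v)$. For each $v$ of level $J$ and each $x_i\in Q(v)$, introduce an observation at $v$. Its functional is evaluation at $x_i$, its tolerance is $\sqrt\tau a(i)+\alpha_v$, and its datum is $e_i\in X$.

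*Regularity.* Take $b_j=x^{\gamma_j}$, ordered by degree, and let $n_r=|\gamma_1|+\dots+|\gamma_r|$. Then $|\beta_r|_v=\ell_{Q(v)}^{n_r}$. For $u\preceq v$, the change of coordinates from $v$ to $u$ is a bounded translation followed by the diagonal map with entries $(\ell_{Q(u)}/\ell_{Q(v)})^{|\gamma|}$. Its $r$-th exterior power has norm $\lesssim(\ell_{Q(u)}/\ell_{Q(v)})^{n_r}$. So $\kappa\lesssim1$.

*The hypothesis of Theorem 4.1.* Let $\tilde\lambda$ be $k$-sparse on the observations of one tree. The corresponding combination of the data is a $k$-sparse $\lambda\in\mathbb R^n$, and
$$\|\lambda\|_X\le N_a(\lambda)=\lambda^\top u+\sum_i\sqrt\tau a(i)|\lambda_i|,\qquad u=\int_\Omega a\operatorname{sgn}(\lambda^\top g_\omega)g_\omega\,d\omega .$$
Since $Q(v)\subset Q(v^+)\subset3Q(v)$, the best polynomial approximations of $u$ on the cubes $Q(v)$ form an $\mathcal O(1)$-fit of the scalar data $u(x_i)$, by Lemma 4.2. Hence (4) gives $\|\lambda\|_X\lesssim\operatorname{cost}(\tilde\lambda)$. Theorem 4.1, applied to each tree, now yields an $\mathcal O(1)$-fit $(z_v)$ of the data $e_i$.

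*Averaging.* Put
$$p_Q=\sum_{v:\,Q(v)=Q}\mu(v)(z_v-z_{v^+}),\qquad U=\sum_Q\chi_Qp_Q .$$
By (5), the weights in $p_Q$ sum to at most 1. So its coefficients in the local monomials have norm $\lesssim\alpha_Q$.

Also by (5), the numbers $\mu(v)\chi_{Q(v)}(x_i)$ form a probability distribution on the nodes of level $J$. The mass below any node $v'$ is $\mu(v')\chi_{Q(v')}(x_i)$. Thus $U(x_i)$ is the mean of $z_v(x_i)$ under this distribution, and
$$\|e_i-U(x_i)\|_X\lesssim\sqrt\tau a(i)+2^{-J\nu}\|a\| .$$
Expand $U$ in atoms, and assign the first part of this residual to the noise atoms. We obtain finitely many $\xi_t\in X$ with
$$\sum_t\|\xi_t\|_X^2\lesssim\|a\|^2,\qquad R_J:=\sum_t\psi_t\xi_t^\top\to I\quad(J\to\infty).$$
Finally,
$$\langle R_JMR_J^\top,P\rangle=\sum_{t,t'}H_{tt'}\,\xi_t^\top M\xi_{t'}\le\|H\|_{\rm abs}\sum_t\|\xi_t\|_X^2 .$$
If $M\succeq0$, the same sum is at most $\|H\|_2\sum_t\xi_t^\top M\xi_t\lesssim\|a\|^2$. Let $J\to\infty$. ∎

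### 4.2 A bound that does not depend on the design

**Theorem 4.3.** *There are $A_0=A_0(d,\nu)\ge1$ and a matrix $\Lambda$ with $k$-sparse rows such that*
$$P\preceq\Lambda^\top\Lambda\preceq A_0P,\qquad\|\Lambda C\Lambda^\top\|_{\rm abs}\le A_0 .$$
*Moreover, $w^*\lesssim\varepsilon^{-A_0}$.*

*Proof.* Let $h_\lambda(\omega)=|\lambda^\top g_\omega|$. Consider pairs $(F,Y)$ of a symmetric matrix and a compact self-adjoint operator on $L^2(\Omega')$. We claim that the convex cone generated by the pairs $(\lambda\lambda^\top,h_\lambda\otimes h_\lambda)$, with $\lambda$ $k$-sparse, meets the open convex set $\{F\succ P,\ \lambda_{\max}(Y)<A_0\}$.

Otherwise, the Hahn–Banach theorem gives a nonzero pair $(M,B)$, with $B$ of trace class, such that $\langle M,F\rangle-\operatorname{Tr}(BY)$ is nonpositive on the cone and nonnegative on the open set. The second property forces $M\succeq0$, $B\succeq0$ and $\langle M,P\rangle\ge A_0\operatorname{Tr}B$.

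Write $B=\sum_jb_j\otimes b_j$ and $a=(\sum_jb_j^2)^{1/2}$, so that $\|a\|^2=\operatorname{Tr}B$. For $k$-sparse $\lambda$, the first property and Minkowski's inequality give
$$\lambda^\top M\lambda\le\sum_j\langle b_j,h_\lambda\rangle^2\le N_a(\lambda)^2 .$$
By Cauchy–Schwarz, Theorem 4.2 applies, and $\langle M,P\rangle\lesssim\operatorname{Tr}B$. For large $A_0$ this forces $B=0$ and $M=0$, which proves the claim.

Take a point of the intersection, and let $\Lambda$ have the corresponding $\lambda_j^\top$ as rows. The entries of $G=\Lambda C\Lambda^\top$ are dominated in absolute value by those of the Gram matrix of the $h_{\lambda_j}$, whose norm is $\lambda_{\max}(Y)$. Hence $\|G\|_{\rm abs}\le A_0$, and $S=C^{1/2}\Lambda^\top\Lambda C^{1/2}$ has its spectrum in $[1,A_0]$.

To bound $w^*$, let $N=\lceil A_0\log(2/\varepsilon)\rceil$ and $W=A_0^{-1}\sum_{j=0}^{N-1}(I-G/A_0)^j$. Then
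$$C^{1/2}\Lambda^\top W\Lambda C^{1/2}=I-(I-S/A_0)^N .$$
So $(1-\frac\varepsilon2)P\preceq\Lambda^\top W\Lambda\preceq P$, and $\|W\|_{\rm abs}<\varrho:=2^N$.

The vector $q=(\varrho I-|W|)^{-1}\mathbf 1$ is positive and satisfies $|W|q\le\varrho q$. As in [17], $\varrho I+W$ is therefore a nonnegative diagonal matrix plus
$$\sum_{i<j}|W_{ij}|q_iq_j\,v_{ij}v_{ij}^\top,\qquad v_{ij}=e_i/q_i+\operatorname{sgn}(W_{ij})e_j/q_j .$$
Thus $F_+=\Lambda^\top(\varrho I+W)\Lambda$ and $F_-=\varrho\Lambda^\top\Lambda$ belong to $\mathcal W_{2k}$. They are feasible in (3) with $w=2\varrho A_0+1\lesssim\varepsilon^{-A_0}$. ∎

This also answers a scale-free form of the counting question in [1].

**Corollary 4.1.** *For every design, each location has at most $kA_0/\bar\epsilon^2$ partial correlations of absolute value at least $\bar\epsilon$.*

*Proof.* By Cauchy–Schwarz, $P\preceq\Lambda^\top\Lambda\preceq k\operatorname{diag}(\Lambda^\top\Lambda)\preceq kA_0\operatorname{diag}(P)$. So $R_{ij}=P_{ij}/\sqrt{P_{ii}P_{jj}}$ satisfies $0\preceq R\preceq kA_0I$. Hence $\sum_jR_{ij}^2\le kA_0R_{ii}=kA_0$. ∎

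### 4.3 Tighter bounds through the screening effect

The next lemma is a form of screening that holds for all designs and all smoothness parameters.

**Lemma 4.3.** $\|H\|_{\rm abs}\lesssim L$.

*Proof.* For $l\ge0$, let $K_l$ be the part of $K$ coming from features with $r<2^{-l}$, and let $K_{-1}=K$. Then
$$\hat K_l(\zeta)=\Gamma(s)^{-1}\int_0^{t_l}t^{s-1}e^{-t(1+|\zeta|^2)}dt\gtrsim(2^l+|\zeta|)^{-2s},$$
where $t_l=4^{-l}$ for $l\ge0$ and $t_{-1}=\infty$. Let $C_l=(K_l(x_i-x_j))+\tau I$, $P_l=C_l^{-1}$ and $\|y\|_l^2=y^\top P_ly$.

*Step 1: $P_l$ is local at scale $2^{-l}$.* We use the conjugation of Combes and Thomas [19]. Let $b\in\mathbb R^d$ with $|b|\le c2^l$, where $c\le1/2$. The Fourier transform of $e^{b\cdot x}K_l(x)$ is obtained by inserting the factor $e^{t|b|^2-2itb\cdot\zeta}$ in the integral above. For $t\le t_l$, this factor differs from 1 by $\lesssim c\,e^{t(1+|\zeta|^2)/2}$. Substituting $t=2t'$ shows that the transform differs from $\hat K_l$ by $\lesssim c\hat K_l$. Fix $c$ so that the difference is at most $\hat K_l/2$.

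Conjugation by $D_b=\operatorname{diag}(e^{b\cdot x_i})$ leaves $\tau I$ unchanged. So $D_bC_lD_b^{-1}=C_l^{1/2}(I+E)C_l^{1/2}$ with $\|E\|_2\le1/2$, and therefore
$$|y^\top P_ly'|\le2\|D_b^{-1}y\|_l\|D_by'\|_l .$$
Say that $y$ has *size $\beta$ at $(z,l)$* if $\|e^{-b\cdot z}D_by\|_l\le\beta$ for all $|b|\le c2^l$. If $y'$ has size $\beta'$ at $(z',l)$, then choosing $b$ parallel to $z-z'$ gives
$$|y^\top P_ly'|\le2\beta\beta'e^{-c2^l|z-z'|}. \tag{6}$$

Let $\Omega_l=\{2^{-l-1}\le r<2^{-l}\}$ for $l\ge0$, and $\Omega_{-1}=\{r\ge1\}$. Inequality (2) for $K_l$ gives two facts.

- Let $R$ be a dyadic cube of side $2^{-l}$ with center $z_R$. A sum $\sum\beta_t\psi_t$ over atoms of level at least $l$ positioned in $R$ has size $\lesssim|\beta|$ at $(z_R,l)$. This follows from Lemma 4.1.
- For $\omega=(z,r)\in\Omega_l$, the feature $g_\omega$ has size $\lesssim1$ at both $(z,l)$ and $(z,l+1)$. Indeed, $e^{b\cdot(x-z)}g_\omega$ is a translate of $g_\omega$ multiplied by $e^{r^2|b|^2/2}$.

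*Step 2: one scale.* Let $y_\iota$ be a family indexed by a measure space, where $y_\iota$ has size $\lesssim1$ at $(z_\iota,l)$. Suppose $\{\iota:z_\iota\in R\}$ has measure $\lesssim1$ for every dyadic cube $R$ of side $2^{-l}$. Then, for finitely supported $\beta\ge0$,
$$\int\Big(\sum_{t:\ \text{level}\ge l}\beta_t|\psi_t^\top P_ly_\iota|\Big)^2d\iota\lesssim|\beta|^2 . \tag{7}$$
To see this, fix $\iota$, absorb the signs into the $\beta_t$, and group the atoms by the cube $R$ containing their position. By (6), the inner sum is $\lesssim\sum_R|\beta_R|e^{-c2^l|z_\iota-z_R|}$, where $\beta_R$ is the restriction of $\beta$ to that group. Young's convolution inequality gives (7).

*Step 3: summing the scales.* Let $J=\lceil(2\nu)^{-1}\log_2(2+n\operatorname{Tr}P)\rceil\lesssim L$. The atoms of finite level above $J$ satisfy $\sum H_{tt}\lesssim n2^{-2\nu J}\operatorname{Tr}P\le1$. Since $\sum_{t'}H_{tt'}^2\le\|H\|_2H_{tt}$, their rows and columns have Frobenius norm $\lesssim1$, and we discard them.

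If $\tau\operatorname{Tr}P\le1$, we discard the noise atoms for the same reason. Otherwise, $I-\tau P_J\succeq0$ has trace at most $nK_J(0)/\tau\lesssim1$, so $\|\tau P_J\|_{\rm abs}\lesssim1$.

For two remaining atoms, let $j$ be the minimum of their levels and $J$. Since $P_{l+1}-P_l=P_{l+1}(C_l-C_{l+1})P_l$,
$$H_{tt'}=\psi_t^\top P_j\psi_{t'}-\sum_{l=-1}^{j-1}\int_{\Omega_l}(\psi_t^\top P_{l+1}g_\omega)(g_\omega^\top P_l\psi_{t'})\,d\omega .$$
Consider $\sum\beta_t\beta_{t'}|H_{tt'}|$. For each $l$, the integrals contribute $\lesssim|\beta|^2$, by Cauchy–Schwarz and (7) at scales $l$ and $l+1$. For each $j$, the first terms in which one atom has level $j$ contribute $\lesssim|\beta|^2$, by (7) with the atoms of level $j$ as the family $y_\iota$. The other first terms are the entries of $\tau P_J$. The total is $\lesssim J|\beta|^2$. ∎

**Theorem 4.4.** *There is an exact decomposition $P=F_+-F_-$ with $F_\pm\in\mathcal W_{2k}$ and $F_++F_-\preceq wP$, where $w\lesssim L$. In particular, $w^*\lesssim L$.*

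*Proof.* The convex cone
$$\{(F_+-F_-,\ F_++F_-+Y):\ F_\pm\in\mathcal W_{2k},\ Y\succeq0\}$$
is closed, because the second coordinate bounds all three variables. Suppose it does not contain $(P,wP)$. By separation, there are a symmetric $M$ and $B\succeq0$ such that
$$|\lambda^\top M\lambda|\le\lambda^\top B\lambda\quad\text{for }2k\text{-sparse }\lambda,\qquad\langle M,P\rangle>w\langle B,P\rangle .$$
Polarization gives $|\lambda^\top M\lambda'|^2\le(\lambda^\top B\lambda)(\lambda'^\top B\lambda')$ for $k$-sparse $\lambda,\lambda'$.

Let $a(\omega)=|B^{1/2}Pg_\omega|$, so that $\|a\|^2=\langle B,P\rangle$. Since $B^{1/2}\lambda=\int B^{1/2}Pg_\omega\,(g_\omega^\top\lambda)\,d\omega$, we have $\lambda^\top B\lambda\le N_a(\lambda)^2$. Theorem 4.2 and Lemma 4.3 give $\langle M,P\rangle\lesssim L\langle B,P\rangle$. This is a contradiction when $w$ is a large multiple of $L$. ∎

## 5 Tightness of the bounds

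In this section the covariance parameters are fixed and the locations lie in a fixed bounded set $\mathcal X$. Constants may depend on both.

### 5.1 Dependence on the accuracy

**Theorem 5.1.** *Let $\theta_0>0$. There are $\gamma_0,c>0$ such that, for all large $n$, every design, and $n^{-\gamma_0}\le\varepsilon\le1/2$, each $\varepsilon$-approximation has at least $cn/\varepsilon^2$ edges.*

*Proof.* Let $S=I-\tau P$ and $\nu'=\min(\nu,1)$, and note that $K(0)-K(x)\lesssim|x|^{\nu'}$. Condition the noise-free field on a $\delta$-net of $\mathcal X$. This splits $C-\tau I$ into two positive semidefinite matrices, one of rank $\lesssim\delta^{-d}$ and one of trace $\lesssim n\delta^{\nu'}$. By Weyl's inequalities, $\operatorname{Tr}S\lesssim\delta^{-d}+n\delta^{\nu'}$. Optimizing $\delta$ gives
$$\|S\|_F^2\le\operatorname{Tr}S\lesssim n^{1-2\gamma_0},\qquad2\gamma_0=\nu'/(d+\nu').$$
Since $\|\tau\tilde P-\tau P\|_2\le\varepsilon$, the squares of the off-diagonal entries of $\tau\tilde P$ sum to $\lesssim n\varepsilon^2$.

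On the other hand, (2) with $u=1$ on $\mathcal X$ gives $\mathbf 1^\top\tilde P\mathbf 1\lesssim1$, while $\tau\operatorname{Tr}\tilde P\ge(n-\operatorname{Tr}S)/2$. So for large $n$ those entries sum to at most $-n/4$. Cauchy–Schwarz finishes the proof. ∎

In this range, the least number of edges therefore lies between $cn/\varepsilon^2$ and $\mathcal O(n\log^2n/\varepsilon^2)$ for every design.

### 5.2 Sparsity patterns based on distance

The next result is a counterpart, for approximations on finite designs, of Rozanov's characterization of stationary Markov fields [20].

**Theorem 5.2.** *Let $s\notin\mathbb Z$, $\theta_0\ge0$ and $\varepsilon<1$. Consider designs whose fill distance in some ball tends to 0. There is $r_0>0$ such that, for all large $n$, every $\varepsilon$-approximation has an edge of length at least $r_0$. Hence a pattern $\{(i,j):|x_i-x_j|\le r\}$ that supports one contains $\gtrsim n^2$ pairs.*

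*Proof.* Suppose that along a subsequence all edges have length at most $r_n\to0$. Take a real smooth $\phi\ne0$ with compact support in the ball. Let $u_t(x)=e^{itx^{(1)}}\phi(x)$, where $x^{(1)}$ is the first coordinate, and let $p_n(t)=u_t^*\tilde Pu_t$. The Fourier transform of $p_n$ is supported in $[-r_n,r_n]$. By (2), $0\le p_n(t)\lesssim(1+|t|)^{2s}$.

Let $\lambda_i$ be the integral of $u_t$ over the Voronoi cell of $x_i$. Then $\lambda^*u_t\to\int\phi^2$ and $|\lambda|\to0$, and
$$\lambda^*C\lambda\to(2\pi)^{-d}\int|\hat u_t|^2\hat K\lesssim(1+|t|)^{-2s}.$$
Since $u_t^*Pu_t\ge|\lambda^*u_t|^2/\lambda^*C\lambda$, we get $\liminf p_n(t)\gtrsim(1+|t|)^{2s}$.

By weak-* compactness and Fatou's lemma, a subsequence of $p_n$ converges, as tempered distributions, to a function $p\asymp(1+|t|)^{2s}$. Its Fourier transform is supported at 0, so $p$ is a positive polynomial. Its degree $2s$ must be even, a contradiction.

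For the last claim, partition $\mathcal X$ into finitely many sets of diameter less than $r_0$. ∎

### 5.3 The squared exponential covariance

**Theorem 5.3.** *Consider the squared exponential covariance with $d=1$ and $\theta_0=0$, and fix $\varepsilon<1$. For all large $n$ and every design, every $\varepsilon$-approximation has all $\binom n2$ edges.*

*Proof.* After rescaling $x$ and applying a diagonal congruence, $C_{ij}=e^{x_ix_j}$ with $|x_i|\le R$. Then $y^\top Py$ is the least squared norm of an interpolant in the Fock space of entire functions $F=\sum F_jx^j/\sqrt{j!}$, where $\|F\|^2=\sum F_j^2$.

Let $m_n$ be the infimum of $\|xG\|/\|G\|$ over nonzero $G$ with at least $n-2$ zeros in $[-R,R]$. Since $\|xG\|^2=\sum(j+1)G_j^2$, unit vectors with $\|xG\|$ bounded form a precompact set. Norm convergence implies locally uniform convergence, so Hurwitz's theorem gives $m_n\to\infty$.

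Fix $i\ne j$, and let $F$ be the minimal interpolant of $e_i$. Then $F=(x-x_j)G$, where $G$ is in the Fock space and $\|G\|\le\|F\|/(m_n-R)$. The function $(x_i-x_j)G$ interpolates a vector $y=e_i+te_j$. So
$$y^\top Py\le4R^2P_{ii}/(m_n-R)^2 .$$
If $\tilde P_{ij}=0$, then $(1+\varepsilon)y^\top Py\ge y^\top\tilde Py\ge\tilde P_{ii}\ge(1-\varepsilon)P_{ii}$. This is impossible for large $n$. ∎

## 6 Conclusions and further research

The premise of [1] holds for every Matérn field on every design: at any fixed relative accuracy, a GMRF of bounded average degree suffices. Its graph cannot in general be found by thresholding distances, and the premise can fail for the squared exponential model.

The results are structural. The constants are very large, and (3) is not a practical algorithm. Two questions remain. **a)** We have not proved the bound $\mathcal O(n/\varepsilon^2)$ with no logarithm. It would follow from $\|H\|_{\rm abs}\lesssim1$. **b)** We do not know whether such a GMRF can be found in nearly linear time.

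## 7 Appendix

### 7.1 Proof of Theorem 4.1

Constants here depend only on $D$ and $\kappa$. By compactness, it suffices to treat finitely many observations. We use induction on $D$. For $D=0$, take $k=A=1$. For $D\ge1$, let $k'=k(D-1)$ and $k(D)=2k'^2$.

Write $b=b_1$. Dividing $|\cdot|_v$ and $\alpha_v$ by $|b|_v$, we may assume $|b|_v=1$. Then
$$|z|_u\le\kappa|z|_v,\qquad|\varphi|_v^*\le\kappa|\varphi|_u^*\qquad(u\preceq v). \tag{8}$$
Give the edge $vv^+$ length $\alpha_v$, and let $\operatorname{dist}$ be the resulting metric. We use three simple facts.

- The quotient norms on $V/\mathbb Rb$ are $\kappa$-regular, since the class of $\xi$ has norm $|b\wedge\xi|_v/|b|_v$.
- A family in the quotient lifts to $V$ without changing the norms of its increments. One lifts each increment orthogonally to $b$.
- By (4), $\operatorname{cost}(\lambda)$ is the maximum of $\lambda(f)$ over scalar data that have a 1-fit.

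**Lemma 7.1.** *There are $\eta\in(0,1]$ and $A_1$ with the following property. Suppose $\operatorname{dist}(v,o^+)\le\eta$ for all $v$, and one of these conditions holds:*

*(i) the scalar data $\varphi_i(b)$ have a 2-fit;*

*(ii) $|\Phi_o(\lambda)(b)|\le\operatorname{cost}(\lambda)/A_1$ for all $k'$-sparse $\lambda$.*

*Then all data satisfying $\|\lambda(f)\|\le\operatorname{cost}(\lambda)$ for $k'$-sparse $\lambda$ have an $A_1$-fit.*

*Proof.* Assume (i). Subtracting the fit from $b$ gives vectors $R_v$ with
$$R_{o^+}=b,\qquad|R_v-R_{v^+}|_v\le2\alpha_v,\qquad|\varphi_i(R_{v_i})|\le2\delta_i .$$
For small $\eta$, (8) gives $|R_{v^+}|_v\ge1/2$. So there is a linear map $E_v$, of norm at most $4\alpha_v$ for $|\cdot|_v$, with $(I+E_v)R_{v^+}=R_v$. Define
$$G_{o^+}=I,\qquad G_v=(I+E_v)G_{v^+},\qquad|z|_v'=|G_vz|_v .$$
Each $G_v$ is invertible, and $G_vb=R_v$.

We check that the new norms are regular, by the usual perturbation argument for dichotomies [21]. Fix $r$, let $N_v(\xi)=|\xi|_v/|\beta_r|_v$, and set $N_{o^+}=N_o$. The map induced by $I+E_w$ on $\bigwedge^rV$ differs from the identity by at most $c_D\alpha_w$ in the norm $N_w$. Telescoping gives, for $u\preceq v$,
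$$N_u(G_u\xi-G_v\xi)\le c_D\kappa^2\sum_{u\preceq w\prec v}\alpha_wN_{w^+}(G_{w^+}\xi).$$
If $c_D\kappa^3\eta\le1/4$, induction along the path gives $N_u(G_u\xi)\le2\kappa N_v(G_v\xi)$. Taking $v=o^+$ and $\xi=\beta_r$ then gives $\frac12\le N_u(G_u\beta_r)\le\frac32$. So the new norms are $6\kappa$-regular, satisfy (8) with $2\kappa$, and have $|b|_v'\ge1/2$.

Since $|\varphi_i(G_{v_i}b)|\le2\delta_i$, there is a functional $\varphi_i'$ that vanishes on $b$ and lies within $4\delta_i$ of $\varphi_i\circ G_{v_i}$ in the new dual norm. These functionals and the new norms define a *reduced system* on $V/\mathbb Rb$, with the same weights and tolerances.

If $z_v=G_vz_v'$, then
$$G_v(z'_v-z'_{v^+})=z_v-z_{v^+}-E_vz_{v^+}.$$
Suppose either family has increments at most $A\alpha_v$ in its own norms. Then $|z_v|_v=|z'_v|'_v\lesssim A$. Hence the other family has increments $\lesssim A\alpha_v$, and $\|\varphi_i(z_{v_i})-\varphi_i'(z'_{v_i})\|\lesssim A\delta_i$.

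So fits pass between the two systems with only a constant loss. For scalar data, this shows that the original cost is $\lesssim$ the reduced cost. The induction hypothesis therefore gives a fit of $f$ in the reduced system, and hence in the original one. This proves case (i) and fixes $A_1$.

Now assume (ii). For $j\ge0$, let $\Sigma_j$ be the system with tolerances $2^j\delta_i$. For large $j$, zero is a 1-fit of the data $\varphi_i(b)$ in $\Sigma_j$. A 1-fit in $\Sigma_{j+1}$ is a 2-fit in $\Sigma_j$. Case (i), applied in $\Sigma_j$ to the data $A_1\varphi_i(b)$, then gives a 1-fit of $\varphi_i(b)$ in $\Sigma_j$. Descending to $j=0$ shows that (i) holds. ∎

We return to the theorem. Say that $\lambda$ is *under $v$* if $v_i\preceq v$ on its support. For such $\lambda$, put
$$\operatorname{cost}_v(\lambda)=\sum_i\delta_i|\lambda_i|+\sum_{u\prec v}\alpha_u|\Phi_u(\lambda)|^*_u ,$$
so that $\operatorname{cost}_{o^+}=\operatorname{cost}$. By (8), for $v\preceq w$,
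$$\operatorname{cost}_w(\lambda)\le\operatorname{cost}_v(\lambda)+\kappa\operatorname{dist}(v,w)|\Phi_v(\lambda)|_v^* . \tag{9}$$

*Step 1: contrasts that annihilate $b$.* Form a system on $V/\mathbb Rb$ whose observations are the pairs $(v,\lambda)$, where $\lambda\ne0$ is $2k'$-sparse, is under $v$, and has $\Phi_v(\lambda)(b)=0$. Such a pair has node $v$, functional $\Phi_v(\lambda)$, tolerance $\operatorname{cost}_v(\lambda)$ and datum $\lambda(f)$.

A $k'$-sparse combination of these pairs is a $k(D)$-sparse combination of the original observations. By the triangle inequality, its new cost is at least its original cost. The induction hypothesis gives an $\mathcal O(1)$-fit, which we lift to a family $z_v$ in $V\otimes X$.

Replace $f_i$ by $f_i-\varphi_i(z_{v_i})$. It suffices to fit the new data. By summation by parts, for $2k'$-sparse $\lambda$ they satisfy
$$\|\lambda(f)\|\lesssim\operatorname{cost}(\lambda),\qquad\text{and}\qquad\|\lambda(f)\|\lesssim\operatorname{cost}_v(\lambda)\ \text{ if }\lambda\text{ is under }v\text{ and }\Phi_v(\lambda)(b)=0. \tag{10}$$

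*Step 2: a local scale.* Let $\sigma=\eta/9$. A *pivot* at $u$ is a $k'$-sparse $\pi$ under $u$ with $\Phi_u(\pi)(b)=1$ and $|\Phi_u(\pi)|_u^*\le A_1/\sigma$. Define
$$\rho_v=\min\Big\{\operatorname{dist}(v,o^+),\ \min_{u,\pi}\big[\operatorname{cost}_u(\pi)/A_1+\operatorname{dist}(u,v)\big]\Big\}.$$
This function is 1-Lipschitz, and is positive except at $o^+$. Put $y_v=0$ if the first expression attains the minimum. Otherwise put $y_v=\pi(f)$ for a minimizing pivot. For $k'$-sparse $\lambda$ under $v$, we claim
$$\|\lambda(f)-\Phi_v(\lambda)(b)\,y_v\|\lesssim\operatorname{cost}_v(\lambda)+\rho_v|\Phi_v(\lambda)|_v^*, \tag{11}$$
and for all $v,w$,
$$\|y_v-y_w\|\lesssim\rho_v+\rho_w+\operatorname{dist}(v,w). \tag{12}$$

If $y_v$ comes from a pivot $\pi$ at $u$, apply (9) and the second part of (10) to $\lambda-\Phi_v(\lambda)(b)\pi$, at the lowest common ancestor of $u$ and $v$. Otherwise, apply (9) and the first part of (10) to $\lambda$. This proves (11). For (12), argue in the same way with the difference of the two pivots. If there is only one pivot, apply the first part of (10) to it.

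*Step 3: local fits.* Let $t(v)=\sum_{v\preceq u\preceq o}\alpha_u/\rho_u$, and for integers $j$ let $S_j=\{v\preceq o:|t(v)-j\sigma|\le2\sigma\}$. Let $U$ be a connected component of $S_j$, with top node $w$. Since $|\rho_{u^+}/\rho_u-1|\le\alpha_u/\rho_u$, every $v\in U$ satisfies
$$\tfrac12\le\rho_w/\rho_v\le2,\qquad\operatorname{dist}(v,w)\le8\sigma\rho_w .$$

Restrict the system to $U$, keeping the observations attached to its nodes, and replace $\alpha_w$ by $\sigma\rho_w$. The cost becomes $\operatorname{cost}_w(\lambda)+\sigma\rho_w|\Phi_w(\lambda)|_w^*$. After dividing weights and tolerances by $\rho_w$, the depth is at most $9\sigma=\eta$. Condition (ii) of Lemma 7.1 holds, because a violating $\lambda$ would rescale to a pivot at $w$ with $\operatorname{cost}_w/A_1<\rho_w$.

By (11) and Lemma 7.1, the data $f_i-\varphi_i(b)y_w$ have an $\mathcal O(1)$-fit on $U$. Add $b\otimes y_w$ to this fit, and call the result $z^j_v$. It fits the observations in $U$ within $\lesssim\delta_i$, and its increments inside $U$ are $\lesssim\alpha_v$. By (8) and (12),
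$$|z_v^j-b\otimes y_v|_v\lesssim\rho_v . \tag{13}$$

*Step 4: gluing.* Let $h_j(v)=(1-|t(v)/\sigma-j|)_+$, which is a partition of unity, and set $z_v=\sum_jh_j(v)z_v^j$. By convexity, $z$ fits every observation within $\lesssim\delta_i$ and satisfies (13). It remains to bound its increments.

If $\alpha_v>\sigma\rho_v$, which includes the case $v=o$, then $\rho_v+\rho_{v^+}\lesssim\alpha_v$. So (8), (12) and (13) give $|z_v-z_{v^+}|_v\lesssim\alpha_v$.

Otherwise $|t(v)-t(v^+)|\le\sigma$. Whenever $h_j$ is nonzero at $v$ or at $v^+$, both nodes lie in one component of $S_j$. Summing over these boundedly many $j$,
$$z_v-z_{v^+}=\sum_jh_j(v)(z_v^j-z_{v^+}^j)+\sum_j\big(h_j(v)-h_j(v^+)\big)\big(z^j_{v^+}-b\otimes y_{v^+}\big).$$
The norm of the right side is $\lesssim\alpha_v+(\alpha_v/\rho_v)\rho_{v^+}\lesssim\alpha_v$. Thus $z$ is an $\mathcal O(1)$-fit, and the induction is complete. ∎
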